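\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propos}{Proposition}
\numberwithin{equation}{section}
\numberwithin{thm}{section}
\numberwithin{lemma}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}

\begin{document}

\title{The Nash Equilibria of the Stochastic Shallow Lake Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stochastic shallow lake game of $n\ge2$ communities that observe only the phosphorus stock and use pure strategies depending on its entire history. The noise satisfies $0<\sigma^2<\rho+2b$, where $\rho$ is the discount rate and $b$ the loss rate, and equilibria are required to have finite payoffs. We prove that a feedback equilibrium exists and that every Nash equilibrium loses, on average over the communities, at least $(n-1-\ln n)/\rho$ relative to joint management, however small the noise. For identical communities we find all equilibrium payoffs. They form a half-line, whose endpoint is attained only when each community loads as much as a planner would allow to all of them together. This is the only stationary feedback equilibrium and the only bounded equilibrium, and its loss is exactly $(n-1-\ln n)/\rho$.\\
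\\
{\em AMS 2020 Mathematics Subject Classification}: 91A15, 93E20, 60H30, 91B76\\
\\
{\em Keywords}: Shallow lake, Stochastic differential game, Nash equilibrium, Equilibrium selection
\end{abstract}

\maketitle

\section{Introduction}

This paper is about a shallow lake shared by several communities, none of which sees what the others discharge. Each community profits from its own phosphorus load, and all suffer from the accumulated stock. We ask how much of the benefit of joint management they can secure without a binding agreement.
\vskip.05in

If community $i\in\{1,\dots,n\}$ loads at the rate $u_i(t)>0$, the stock $x(t)$ obeys
\begin{equation}\label{dyn}
\begin{cases}
dx(t)=\big(U(t)+f(x(t))\big)dt+\sigma x(t)\,dW(t),\\
x(0)=x_0,
\end{cases}
\end{equation}
where $U=u_1+\dots+u_n$ and $f(x)=r(x)-bx$. Here $b$ is the loss rate and $r$ is a sigmoid recycling term, usually $x^2/(1+x^2)$. Community $i$ gives a weight $c_i>0$ to the ecological services of the lake and maximizes
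\begin{equation}\label{J}
J_i=\EE\left[\int_0^\infty e^{-\rho t}\big(\ln u_i(t)-c_ix^2(t)\big)\,dt\right].
\end{equation}

For a single community with weight $c$ this is a control problem. Its welfare function $V_c$ was studied by Kossioris, Loulakis and Souganidis \cite{KLS}, who showed that it is a constrained viscosity solution of
$$\rho V=\tfrac12\sigma^2x^2V''+fV'-\ln(-V')-cx^2-1.\leqno\mathrm{(OHJB)}$$
Koutsimpela and Loulakis \cite{KL1,KL2} treated general $r$ and $c$ and proved that the feedback $-1/V_c'$ is optimal.
\vskip.05in

The game has been studied mainly for $\sigma=0$. Its open-loop equilibria are described in \cite{MXZ}, and its feedback equilibria in \cite{KPXZM} and \cite{DW}. If all the weights equal $c$, the payoff $w$ of a symmetric feedback equilibrium solves, where it is smooth,
\begin{equation}\label{det}
\rho w=fw'-\ln(-w')-cx^2-n.
\end{equation}
As in other deterministic games with one stock \cite{TM,DL,JW}, there are many such equilibria, and it is customary to assume that the players coordinate on the best one. The conclusions are then optimistic: feedback play can come close to joint management; see \cite{KPXZM,CXZ}. Finding all the feedback equilibria of a differential game, and the one with the highest welfare, is named as an open problem in \cite[Section 2.2]{CXZ}. For the lake game with noise we know only of numerical work in discrete time \cite{DO}.
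\vskip.05in

We answer both questions for the game \eqref{dyn}, \eqref{J} with identical communities and $0<\sigma^2<\rho+2b$. In fact we allow pure strategies that depend on the whole past of the stock, with no assumption of symmetry, continuity or boundedness, and we consider all Nash equilibria with finite payoffs. There is exactly one stationary feedback equilibrium, namely
\[
u_i=-1/V_c'(x),\qquad i=1,\dots,n.
\]
At every state its total load is $n$ times the optimal one. Relative to joint management it costs each community exactly
\begin{equation}\label{ell}
\ell_n=\frac{n-1-\ln n}{\rho},
\end{equation}
whatever $x_0$, $\sigma$, $b$, $c$ and $r$ are. There is a continuum of other equilibria. All of them are symmetric and strictly worse for every community, and we determine their payoffs.
\vskip.05in

For unequal weights we prove that a feedback equilibrium exists, and that the average loss in any equilibrium is strictly larger than $\ell_n$. Thus no threat based on the history of the lake can sustain cooperation. Patience does not help, since the loss per unit time $\rho\ell_n$ is independent of $\rho$. Small noise does not help either. For identical communities, the best equilibrium payoff converges as $\sigma\to0$ to a function lying below every locally Lipschitz solution of \eqref{det} with at most quadratic growth.
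\vskip.05in

Two ideas that we use come from the theory of repeated games. The description of incentives through the martingale part of the continuation payoffs is due to Sannikov \cite{Sa}. That a single Brownian signal, which cannot tell the players apart, obstructs collusion was discovered by Sannikov and Skrzypacz \cite{SS} in a repeated Cournot game. With one long-lived player and a diffusive state, \cite{FS} and \cite{Bo} give conditions under which the equilibrium is unique and Markov. Markov equilibria of other games with one noisy stock are studied in \cite{Wi} and \cite{Ge}, and the idea that noise reduces their multiplicity appears there. That $n$ enters \eqref{det} only as an additive constant is implicit in \cite{KPXZM}.
\vskip.05in

In the lake game neither the loads nor the payoffs are bounded, and the noise degenerates at $x=0$. This changes the answer, because uniqueness holds among bounded strategies and fails among unbounded ones. Arbitrarily severe punishments are available in equilibrium, and we have to show that they are of no use. Moreover, the Girsanov transformations that linearize the equations for the continuation payoffs need not define probability measures. We replace them by one-sided, truncated transformations. The truncation errors are controlled by a Lyapunov function and by an estimate showing that small loads make the continuation payoff very volatile.

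\section{The general setting and the main results}

Throughout, $n\ge2$, the numbers $b,\rho,c_1,\dots,c_n,x_0$ are positive, $\sigma>0$, and
\[
\sigma^2<\rho+2b.
\]
Without the last condition $V_c\equiv-\infty$; see \cite{KLS}. We set $A=(\rho+2b-\sigma^2)^{-1}$ and $a(x)=\frac12\sigma^2x^2$.
\vskip.05in

On $r$ we make the assumptions of \cite{KL2}, which hold for $x^2/(1+x^2)$. Namely, $r\in C^1([0,\infty))$ is nondecreasing, $r(0)=0$, and $r(x)<(b+\rho)x$ for small $x>0$. As $x\to\infty$, $r(x)\to r_\infty<\infty$, $r'(x)\to0$, and $x(r_\infty-r(x))$ has a finite limit. The letter $C$ denotes positive constants that may change from line to line.
\vskip.05in

We use the following facts about a single community. For each $c>0$, the function $V_c$ belongs to $C^1([0,\infty))\cap C^2((0,\infty))$, solves (OHJB), and satisfies
\begin{equation}\label{Vb}
-C(1+x^2)\le V_c(x)\le V_c(0)-cAx^2,\qquad C^{-1}\le -V_c'(x)\le C(1+x).
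\end{equation}
The last inequality is proved in the Appendix. The rest is in \cite[Propositions 2 and 3]{KL1} and \cite[Proposition 4.2]{KL2}, and goes back to \cite{KLS} for the usual $r$. We write
\[
\bar c=\frac1n\sum_{i=1}^n c_i,\qquad V=V_{\bar c},\qquad u^*=-1/V'.
\]

The game is posed in the usual weak formulation. Let $x(\cdot)$ be the coordinate process on $\Omega=C([0,\infty);(0,\infty))$ and $(\FF_t)$ its filtration. Let $\PP^0$ be the law of the solution of $dx=f(x)dt+\sigma x\,dW^0$ with $x(0)=x_0$. A {\em strategy} is a progressively measurable map $u_i:[0,\infty)\times\Omega\to(0,\infty)$. Thus a community observes the stock, but neither the noise nor the other loads.
\vskip.05in

A profile $u=(u_1,\dots,u_n)$ is {\em admissible} if $\int_0^tU^2ds<\infty$ $\PP^0$-a.s.\ for every $t$, and
\[
\mathcal E(t)=\exp\left(\int_0^t\frac{U}{\sigma x}\,dW^0-\frac12\int_0^t\frac{U^2}{\sigma^2x^2}\,ds\right)
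\]
is a $\PP^0$-martingale. There is then a unique law $\PP=\PP^u$ on $\Omega$ with density $\mathcal E(t)$ on each $\FF_t$, and under this law \eqref{dyn} holds with a Brownian motion $W$. We define $J_i(u)$ by \eqref{J} if
\begin{equation}\label{fin}
\EE\int_0^\infty e^{-\rho t}\big(x^2+|\ln u_i|\big)dt<\infty,
\end{equation}
and set $J_i(u)=-\infty$ otherwise. By Lemma \ref{dynlem} below, \eqref{fin} can fail only if the expected discounted integral of $x^2$ or of $\ln^-u_i$ is infinite. We identify strategies that agree $dt\otimes\PP^0$-a.e.
\vskip.05in

A {\em Nash equilibrium} is an admissible profile $u$ with finite payoffs such that $J_i(\tilde u)\le J_i(u)$ for every $i$ and every admissible $\tilde u$ that differs from $u$ only in the $i$-th component. It is a {\em feedback equilibrium} if $u_i(t)=\phi_i(x(t))$ for some Borel functions $\phi_i$. We do not require subgame perfection, so our necessary conditions apply to every refinement.
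\vskip.05in

Under joint management the largest average payoff is $V(x_0)-\frac{\ln n}{\rho}$, and it is attained by $u_i=u^*(x)/n$; see Lemma \ref{coop}. The first result says that every equilibrium falls short of this by at least $\ell_n$.

\begin{thm}\label{loss}
Every Nash equilibrium $u$ satisfies
\begin{equation}\label{main}
\frac1n\sum_{i=1}^nJ_i(u)\le V(x_0)-\frac{n-1}{\rho}.
\end{equation}
If equality holds, then $c_1=\dots=c_n$ and $u_i(t)=u^*(x(t))$ for all $i$.
\end{thm}

The second result solves the game for identical communities.

\begin{thm}\label{sym}
Assume that $c_1=\dots=c_n$.\\[1mm]
(i) For every $x_0$, the profile $u_i(t)=u^*(x(t))$, $i=1,\dots,n$, is a Nash equilibrium, with payoffs $V(x_0)-\frac{n-1}{\rho}$.\\[1mm]
(ii) Every Nash equilibrium satisfies $u_1=\dots=u_n$, and the set of equilibrium payoff vectors is
\[
\Big\{(y,\dots,y):\ -\infty<y\le V(x_0)-\frac{n-1}{\rho}\Big\}.
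\]
(iii) The profile in (i) is the only feedback equilibrium. It is also the only Nash equilibrium with bounded loads.
\end{thm}

The third result shows that equilibria exist for arbitrary weights.

\begin{thm}\label{exist}
For any $c_1,\dots,c_n>0$ there are bounded positive functions $\phi_i\in C^1((0,\infty))$ such that $u_i(t)=\phi_i(x(t))$ is a Nash equilibrium for every $x_0$.
\end{thm}

We do not know whether the feedback equilibrium is unique when the weights differ.
\vskip.05in

Theorems \ref{loss} and \ref{sym} rest on the next proposition. Let $\EE_t$ denote conditional expectation given $\FF_t$. For an admissible profile with finite payoffs, put
\[
Y_i(t)=\EE_t\int_t^\infty e^{-\rho(s-t)}\big(\ln u_i-c_ix^2\big)ds,\qquad R(t)=\EE_t\int_t^\infty e^{-\rho(s-t)}x^2\,ds .
\]

\begin{propos}\label{key}
Let $u$ be a Nash equilibrium.\\[1mm]
(i) For each $i$,
\begin{equation}\label{foc}
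dY_i=\big(\rho Y_i-\ln u_i+c_ix^2\big)dt-\frac{\sigma x}{u_i}\,dW .
\end{equation}
(ii) For each $i$ and $t$, $R(t)\le C(1+|Y_i(t)|)$ and
\begin{equation}\label{small}
\EE_t\int_t^\infty e^{-\rho(s-t)}\ln^-u_i\,ds\le C\big(1+|Y_i(t)|^{1/2}+\ln^-x(t)\big).
\end{equation}
(iii) If $c_i\ge c_j$, then $Y_i\le Y_j$. If $c_i=c_j$, then $u_i=u_j$.
\end{propos}

Proposition \ref{key} is proved in Section 3. Section 4 contains the proofs of Theorems \ref{loss} and \ref{sym} and the limit $\sigma\to0$. Theorem \ref{exist} is proved in Section 5.

\section{The proof of Proposition \ref{key}}

\noindent
{\bf Properties of the dynamics.} When working under $\PP=\PP^u$ we augment the filtration in the usual way. A process that is progressive for the augmented filtration agrees a.e.\ with one that is progressive for $(\FF_t)$, so it may be used to define a strategy. Since $x$ and $W^0$ generate the same filtration, and $\PP$ is equivalent to $\PP^0$ on each $\FF_t$, every $\PP$-martingale is a constant plus a stochastic integral with respect to $W$; see \cite[Theorem III.5.24]{JS}.
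\vskip.05in

As in \cite{KLS}, with $Z_t=\exp(\sigma W(t)-(b+\frac{\sigma^2}2)t)$ we have
\begin{equation}\label{voc}
x(t)=x_0Z_t+\int_0^t\frac{Z_t}{Z_s}\big(U(s)+r(x(s))\big)ds .
\end{equation}
Hence, for $s\ge t$,
\begin{equation}\label{low}
x(s)\ge x(t)\frac{Z_s}{Z_t},\qquad \ln^-x(s)\le\ln^-x(t)+C(s-t)+\sigma|W(s)-W(t)| .
\end{equation}

Let $\kappa$ be a progressive process that vanishes after a bounded stopping time, with $\kappa/x$ bounded. Girsanov's theorem gives a measure $\QQ$, equivalent to $\PP$, under which $W^\QQ=W-\int_0^\cdot\frac{\kappa}{\sigma x}ds$ is a Brownian motion. We say that $\QQ$ is obtained by {\em adding $\kappa$ to the load}. If $U+\kappa\ge0$, then \eqref{low} holds with $W^\QQ$ in place of $W$.
\vskip.05in

We will use the following standard test for admissibility. Suppose that $\tau_k\uparrow\infty$ $\PP^0$-a.s.\ and that $U/x$ is bounded on each $[0,\tau_k]$. Given $T$, let $\PP_k$ have density $\mathcal E(T\wedge\tau_k)$. Since $\EE^0\mathcal E(T)\ge\PP_k[\tau_k>T]$, the profile is admissible provided
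\begin{equation}\label{test}
\lim_{k\to\infty}\PP_k[\tau_k\le T]=0\quad\text{for every }T.
\end{equation}

Taking for $\tau_k$ the exit time from $(1/k,k)$ and using \eqref{voc}, we see that bounded profiles are admissible. For such a profile the drift of $x^2$ is at most $(\sigma^2-2b)x^2+Cx\le\rho'x^2+C$ for some $\rho'\in(0,\rho)$. Therefore
\begin{equation}\label{Rb}
R(t)\le C(1+x^2(t))\quad\text{if $U$ is bounded},
\end{equation}
with $C$ depending on the bound.

\begin{lemma}\label{dynlem}
Let $u$ be admissible with $\EE\int_0^\infty e^{-\rho t}x^2dt<\infty$. Then $\EE\sup_{t\le T}x^2(t)<\infty$ for all $T$, $e^{-\rho T}\EE x^2(T)\to0$ as $T\to\infty$, and
\begin{equation}\label{Ub}
\EE_t\int_t^\infty e^{-\rho(s-t)}U\,ds\le CR(t)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{low}, $Ax^2(T)\le R(T)$, and $e^{-\rho T}\EE R(T)$ is the tail of a convergent integral. This gives the second claim. Again by \eqref{low}, $e^{bt}x(t)$ is a square integrable submartingale, so the first claim follows from Doob's inequality. It\^o's formula for $e^{-\rho s}x(s)$ now shows that the left side of \eqref{Ub} is at most $(\rho+b)\,\EE_t\int_t^\infty e^{-\rho(s-t)}x\,ds$. We conclude by the Cauchy--Schwarz inequality.
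\end{proof}

\noindent
{\bf Properties of the continuation payoffs.} We first compare the communities with a planner.

\begin{lemma}\label{coop}
For every admissible profile with finite payoffs,
\[
Y_i(t)\le V_{c_i}(x(t)),\qquad \frac1n\sum_{i=1}^nY_i(t)\le V(x(t))-\frac{\ln n}{\rho}.
\]
The second inequality is an equality for the profile $u_i=u^*(x)/n$.
\end{lemma}

\begin{proof}
Fix $c>0$. By (OHJB) and the inequality $\ln U-pU\le-\ln p-1$, the process
\[
e^{-\rho t}V_c(x(t))+\int_0^te^{-\rho s}(\ln U-cx^2)\,ds
\]
is a local supermartingale, and a local martingale if $U=-1/V_c'(x)$. By \eqref{Vb}, Lemma \ref{dynlem} and $\ln u_1\le\ln U\le U$, its supremum in absolute value over any bounded interval is integrable, and $e^{-\rho T}\EE|V_c(x(T))|\to0$. Thus
\[
\EE_t\int_t^\infty e^{-\rho(s-t)}(\ln U-cx^2)\,ds\le V_c(x(t)).
\]
It remains to use $\ln u_i\le\ln U$ and $\frac1n\sum\ln u_i\le\ln U-\ln n$. The profile $u^*(x)/n$ has finite payoffs by \eqref{Vb} and \eqref{Rb}, and it gives equality.
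\end{proof}

The next lemma provides the Lyapunov function. Its constants do not depend on the size of the loads.

\begin{lemma}\label{lyap}
For each $c>0$ there is a constant $K$ with the following property. Suppose that $0<v\le U$ and that the process $y$ satisfies
\[
y\le V_c(x),\qquad dy=(\rho y-\ln v+cx^2)dt-\frac{\sigma x}{v}\,dW.
\]
Let $\QQ$ be obtained by adding to the load a process $\kappa$ with $0\le\kappa\le v$, and let $G=K-y-x$. Then
\[
G\ge1+x+V_c(x)-y,\qquad |y|\le CG,
\]
and $e^{-\rho t}G(t)+\frac c2\int_0^te^{-\rho s}x^2ds$ is a $\QQ$-supermartingale. If \eqref{dyn} and the hypotheses hold only up to a stopping time, the conclusions hold for the stopped processes.
\end{lemma}

\begin{proof}
For large $K$ the two inequalities follow from \eqref{Vb}. The drift of $G$ under $\QQ$ is
\[
-\rho y+\ln v-cx^2+\frac\kappa v-U-\kappa-f\le\rho G-\rho K+(\rho+b)x-cx^2+(\ln v-v+1).
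\]
For large $K$ this is at most $\rho G-\frac c2x^2$. A nonnegative local supermartingale is a supermartingale.
\end{proof}

\noindent
{\bf Proof of Proposition \ref{key}.} {\em Proof of part (i):} The process
\begin{equation}\label{N}
N_i(t)=e^{-\rho t}Y_i(t)+\int_0^te^{-\rho s}(\ln u_i-c_ix^2)\,ds
\end{equation}
is a uniformly integrable martingale. Hence $dN_i=-e^{-\rho t}p\,\sigma x\,dW$ for some progressive $p$, and we must show that $p=1/u_i$ a.e.
\vskip.05in

Let $h(t)$ maximize the strictly concave function
\[
h\mapsto\ln\big(1+h/u_i(t)\big)-p(t)h\qquad\text{over }\ |h|\le\min\{u_i(t)/2,\,x(t)\},
\]
and let $g(t)$ be the maximum. Then $h$ and $g$ are progressive, $g\ge0$, and $g=0$ exactly when $p=1/u_i$. Consider the continuous martingale $\Xi(t)=\EE_t\int_0^\infty e^{-\rho s}(x^2+|\ln u_i|)ds$ and, for $k>\Xi(0)$, the stopping time
\[
\tau_k=\inf\Big\{t:\ t+\Xi(t)+\int_0^tp^2x^2ds\ge k\Big\}.
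\]

Let community $i$ deviate to $u_i+h1_{[0,\tau_k]}$. The new profile $\tilde u$ is admissible, and its law $\QQ$ is obtained by adding $h1_{[0,\tau_k]}$ to the load. Since $d\QQ/d\PP$ is $\FF_{\tau_k}$-measurable,
\[
\EE^\QQ\int_0^\infty e^{-\rho s}(x^2+|\ln u_i|)\,ds=\EE^\QQ\,\Xi(\tau_k)\le k.
\]
The deviation changes $\ln u_i$ by at most $\ln2$, so its payoff is finite, and
\[
J_i(\tilde u)=\EE^\QQ\Big[N_i(\tau_k)+\int_0^{\tau_k}e^{-\rho t}\ln\Big(1+\frac h{u_i}\Big)dt\Big]=J_i(u)+\EE^\QQ\int_0^{\tau_k}e^{-\rho t}g\,dt .
\]
The equilibrium property forces $g=0$ a.e.\ on $[0,\tau_k]$. Since $\QQ$ is equivalent to $\PP$ and $\tau_k\to\infty$, the claim follows.
\vskip.1in

\noindent
{\em Proof of part (ii):} We write the proof for $t=0$. The general case is the same, with conditional expectations. By \eqref{Ub}, $Y_i(0)\le CR(0)^{1/2}-c_iR(0)$, which gives the bound on $R$. It follows that
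\[
\EE|N_i(\infty)|=2\,\EE N_i(\infty)^+-Y_i(0)\le CR(0)^{1/2}+|Y_i(0)|\le C(1+|Y_i(0)|).
\]
Doob's weak type inequality gives $\EE\sup_t|N_i(t)|^{1/2}\le2(\EE|N_i(\infty)|)^{1/2}$. By part (i), the total quadratic variation of $N_i$ is $\sigma^2I$, where
\[
I=\int_0^\infty e^{-2\rho s}(x/u_i)^2\,ds.
\]
The Burkholder--Davis--Gundy inequality with exponent $1/2$ then yields
\[
\EE I^{1/4}\le C\big(1+|Y_i(0)|^{1/2}\big).
\]
Now $2\ln^+(x/u_i)\le\rho s+\ln\big(1+e^{-\rho s}(x/u_i)^2\big)$. By Jensen's inequality for the measure $\rho e^{-\rho s}ds$,
\[
2\int_0^\infty\rho e^{-\rho s}\ln^+(x/u_i)\,ds\le1+\ln(1+\rho I)\le1+CI^{1/4}.
\]
Since $\ln^-u_i\le\ln^+(x/u_i)+\ln^-x$, the estimate \eqref{small} follows from \eqref{low}.
\vskip.1in

\noindent
{\em Proof of part (iii):} Let $c_i\ge c_j$, put $X=Y_i-Y_j$, and let $G=K-Y_i-x$ be the process of Lemma \ref{lyap}. Lemma \ref{coop} and part (i) show that this lemma applies with $v=u_i$. By \eqref{Ub} and part (ii),
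\[
X(t)\le\EE_t\int_t^\infty e^{-\rho(s-t)}(U+\ln^-u_j)\,ds\le C\big(1+|Y_i(t)|^{1/2}+|Y_j(t)|^{1/2}+\ln^-x(t)\big).
\]
Using $|Y_j|\le|Y_i|+|X|$ and Young's inequality on the set where $X>0$, we obtain
\begin{equation}\label{Xb}
X\le C\big(G^{1/2}+\ln^-x\big).
\end{equation}
By part (i),
\begin{equation}\label{dX}
dX=\Big(\rho X+(c_i-c_j)x^2-\ln\frac{u_i}{u_j}\Big)dt+\Big(\frac1{u_j}-\frac1{u_i}\Big)\sigma x\,dW .
\end{equation}
Define
\[
L=\frac{\ln(u_i/u_j)}{1/u_j-1/u_i}\quad\text{if }u_i>u_j,\qquad L=0\quad\text{otherwise}.
\]
The logarithmic mean dominates the geometric mean, so $L\le\sqrt{u_iu_j}$, and hence $L\le u_i$.
\vskip.05in

Fix $\la\ge1$ and $T>0$, and let $\QQ$ be obtained by adding $\kappa=\min\{L,\la x\}1_{[0,T]}$ to the load. The constants below do not depend on $\la$ or $T$. On $[0,T]$, \eqref{dX} shows that the $\QQ$-drift of $X$ is at least $\rho X$ where $L\le\la x$. Where $L>\la x$ we have
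\[
\ln\frac{u_i}{u_j}=2\ln\frac{u_i}{\sqrt{u_iu_j}}\le2\ln\frac{u_i}{\la x}\le\frac{2U}{\la x}.
\]
In both cases the drift is at least $\rho X-2U/(\la x)$.
\vskip.05in

The error term is absorbed by $\ln x$, whose $\QQ$-drift is at least $U/x-b-\sigma^2/2$. Indeed, the $\QQ$-drift of $X_\la=X+\frac2\la\ln x$ on $[0,T]$ is at least
\[
\rho X_\la-\frac2\la\Big(\rho\ln x+b+\frac{\sigma^2}2\Big)\ge\rho X_\la-\frac C\la G^{1/2}.
\]
Moreover, $X_\la$ also satisfies \eqref{Xb}. If $\tau_k$ is a localizing sequence and $T_k=T\wedge\tau_k$, it follows that
\[
X_\la(0)\le C\,\EE^\QQ\Big[e^{-\rho T_k}\big(G^{1/2}(T_k)+\ln^-x(T_k)\big)\Big]+\frac C\la\,\EE^\QQ\int_0^Te^{-\rho t}G^{1/2}dt .
\]
By Lemma \ref{lyap}, $\EE^\QQ G(\tau)\le e^{\rho t}G(0)$ for every stopping time $\tau\le t$. Together with \eqref{low}, this makes the random variables in the first expectation uniformly integrable. Letting $k\to\infty$ we find
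\[
X(0)+\frac2\la\ln x_0\le Ce^{-\rho T}\big(e^{\rho T/2}G(0)^{1/2}+\ln^-x_0+1+T\big)+\frac C\la G(0)^{1/2}.
\]
Let $T\to\infty$ and then $\la\to\infty$ to obtain $X(0)\le0$.
\vskip.05in

The same argument, with $\kappa$ supported in $[t,t+T]$ and with expectations conditioned on $\FF_t$, gives $X(t)\le0$. If $c_i=c_j$, exchanging $i$ and $j$ shows that $X\equiv0$. The martingale part in \eqref{dX} then vanishes, so $u_i=u_j$.\qed

\section{Nash equilibria and the Hamilton--Jacobi--Bellman equation}

Given a Nash equilibrium, put
\[
S=\frac1n\sum_{i=1}^nY_i-V(x)+\frac{n-1}\rho,\qquad\theta_i=\frac{u^*(x)}{u_i},\qquad\bar\theta=\frac1n\sum_{i=1}^n\theta_i .
\]
By Lemma \ref{coop}, $S\le\ell_n$. It\^o's formula and (OHJB) give
\begin{equation}\label{dV}
dV(x)=\big(\rho V(x)-\ln u^*(x)+1+\bar cx^2\big)dt-\frac{dx-f\,dt}{u^*(x)}.
\end{equation}
Combining this with \eqref{foc} we obtain
\begin{equation}\label{dS}
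dS=\Big(\rho S+\frac1n\sum_i\ln\theta_i+\sum_i\frac1{\theta_i}-n\Big)dt-(\bar\theta-1)\frac{\sigma x}{u^*(x)}\,dW .
\end{equation}

\begin{proof}[Proof of Theorem \ref{loss}]
We must show that $S(0)\le0$. Let
\[
\Lambda=\frac1n\sum_i\Big(\ln\theta_i+\frac1{\theta_i}-1\Big).
\]
Then $\Lambda\ge0$, with equality only if all the $\theta_i$ equal $1$. By the convexity of $1/\theta$,
\begin{equation}\label{conv}
\frac1n\sum_i\ln\theta_i+\sum_i\frac1{\theta_i}-n=\Lambda+(n-1)\Big(\frac1n\sum_i\frac1{\theta_i}-1\Big)\ge\Lambda+(n-1)\Big(\frac1{\bar\theta}-1\Big).
\end{equation}
The last term is negative only where $\bar\theta>1$. To cancel it there, set
\[
\kappa=-(n-1)\frac{u^*(x)}{\bar\theta}\,1_{\{\bar\theta>1\}}.
\]
This process is bounded, because $u^*$ is. Also $U+\kappa\ge0$, because $u^*(x)/\bar\theta$ is the harmonic mean of the $u_i$ and so is at most $U/n$.

For $k>1/x_0$ let $\tau_k=k\wedge\inf\{t:x(t)\le1/k\}$, and let $\QQ_k$ be obtained by adding $\kappa1_{[0,\tau_k]}$ to the load. By \eqref{dS} and \eqref{conv}, the $\QQ_k$-drift of $S$ on $[0,\tau_k]$ is at least $\rho S+\Lambda$. Hence $e^{-\rho t}S(t)-\int_0^te^{-\rho s}\Lambda\,ds$, stopped at $\tau_k$, is a local submartingale. It is bounded above by $\ell_n$, so it is a submartingale, and
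\begin{equation}\label{Sk}
S(0)+\EE^{\QQ_k}\int_0^{\tau_k}e^{-\rho t}\Lambda\,dt\le\ell_n\,\EE^{\QQ_k}e^{-\rho\tau_k}.
\end{equation}
By \eqref{low}, under $\QQ_k$ the stock dominates a geometric Brownian motion whose law is independent of $k$. The right side of \eqref{Sk} therefore tends to $0$, and \eqref{main} follows.

The left side of \eqref{Sk} is nondecreasing in $k$, since $\QQ_{k+1}=\QQ_k$ on $\FF_{\tau_k}$. If $S(0)=0$, it must vanish for every $k$. Then $\Lambda=0$ a.e., that is, $u_i=u^*(x)$ for all $i$. By \eqref{foc} the martingale $N_i-N_j$ is then constant, so $(c_i-c_j)\int_0^\infty e^{-\rho t}x^2dt$ is deterministic. By \eqref{low} the integral is an unbounded random variable. Hence $c_i=c_j$.
\end{proof}

Equilibria will be constructed with the following verification lemma.

\begin{lemma}\label{verif}
Let $u$ be admissible with finite payoffs. Let $y_1,\dots,y_n$ be continuous adapted processes such that, $\PP^0$-a.s.,
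\begin{equation}\label{dy}
dy_i=\Big(\rho y_i-\ln u_i+c_ix^2+\frac U{u_i}\Big)dt-\frac{dx-f\,dt}{u_i}.
\end{equation}
Suppose that, for each $i$,
\begin{equation}\label{tv}
\EE\sup_{t\le T}|y_i(t)|<\infty\ \text{ for all }T,\qquad\lim_{T\to\infty}e^{-\rho T}\EE|y_i(T)|=0,
\end{equation}
under the law of every admissible $\tilde u$ with $J_i(\tilde u)>-\infty$ that agrees with $u$ outside the $i$-th component. Then $u$ is a Nash equilibrium and $J_i(u)=y_i(0)$.
\end{lemma}

\begin{proof}
Let $v=\tilde u_i$. Under the law of $\tilde u$ we have $dx-f\,dt=(U-u_i+v)dt+\sigma x\,dW$. Hence $e^{-\rho t}y_i(t)+\int_0^te^{-\rho s}(\ln v-c_ix^2)ds$ has drift
\[
e^{-\rho t}\Big(\ln\frac v{u_i}-\frac v{u_i}+1\Big)\le0,
\]
with equality if $v=u_i$. By \eqref{fin} and \eqref{tv} it is a supermartingale, and a martingale if $v=u_i$. Take expectations at time $T$ and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sym}, parts (i) and (ii)]
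Write $c$ for the common weight. By Proposition \ref{key} (iii) and Theorem \ref{loss}, every equilibrium is symmetric and its payoff vector lies in the stated half-line. For each $\delta\ge0$ we now construct an equilibrium with payoffs $V(x_0)-\frac{n-1}\rho-\delta$.

Under $\PP^0$, let $\Delta$ solve
\begin{equation}\label{Delta}
d\Delta=\big(\rho\Delta+\ln(1+2\rho\Delta)\big)dt-\frac{2\rho\Delta}{1+2\rho\Delta}\,\frac{dx-f\,dt}{u^*(x)},\qquad\Delta(0)=\delta .
\end{equation}
The coefficients vanish at $\Delta=0$ and are Lipschitz in $\Delta\ge0$, with a constant that is a continuous function of $x$. So there is a unique global solution, which is nonnegative and adapted to the stock. Let every community use the strategy
\[
v=(1+2\rho\Delta)\,u^*(x),\qquad\text{and put}\qquad y=V(x)-\frac{n-1}\rho-\Delta .
\]
For $\delta=0$ we have $\Delta\equiv0$, and this is the profile in (i). From \eqref{dV} and \eqref{Delta},
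\[
dy=\big(\rho y-\ln v+cx^2+n\big)dt-\frac{dx-f\,dt}{v},
\]
which is \eqref{dy}.

To check admissibility, let $\tau_k$ be the first time that $x\le1/k$ or $x+\Delta\ge k$, and let $\PP_k$ be as in \eqref{test}. Under $\PP_k$ and up to time $\tau_k$, the process $y$ satisfies the hypotheses of Lemma \ref{lyap} with $U=nv$ and $\kappa=0$. Thus $G\ge1+x+\Delta$ and
\[
\EE^{\PP_k}\Big[e^{-\rho(T\wedge\tau_k)}G(T\wedge\tau_k)+\frac c2\int_0^{T\wedge\tau_k}e^{-\rho t}x^2dt\Big]\le G(0).
\]
This estimate and \eqref{low} give \eqref{test}. Letting $k\to\infty$ and $T\to\infty$, we also get $\EE\int_0^\infty e^{-\rho t}x^2dt<\infty$. Since $\ln^-v\le\ln^-u^*(x)\le C(1+x)$, the payoffs are finite by \eqref{Ub}.

It remains to check \eqref{tv}. Whatever one community does, the total load is at least $(n-1)v\ge v$. The drift of $\Delta$ is therefore at most
\[
\rho\Delta+\ln(1+2\rho\Delta)-2\rho\Delta\le\ln2 .
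\]
By \eqref{Vb}, it follows that
\[
0\le\Delta(t)\le\delta+t\ln2+\int_0^t\zeta\,dW,\qquad\text{where }\ |\zeta|\le C(1+x^2).
\]
If the deviating community has a finite payoff, Lemma \ref{dynlem} and the Burkholder--Davis--Gundy inequality give $\EE\sup_{t\le T}\Delta(t)<\infty$ and $\EE\Delta(T)\le\delta+T\ln2$. The term $V(x)$ in $y$ is controlled by \eqref{Vb} and Lemma \ref{dynlem}. Hence \eqref{tv} holds, and Lemma \ref{verif} applies.
\end{proof}

When $\delta>0$, the communities expect a period of heavy loading, and $\Delta$ measures the damage still to come. By \eqref{Delta}, an additional discharge reduces $\Delta$. This lowers the private cost of discharging and makes the expectation self-fulfilling.

\begin{proof}[Proof of Theorem \ref{sym}, part (iii)]
By part (ii), the $u_i$, $Y_i$ and $\theta_i$ do not depend on $i$. We write $Y$ and $\theta$ for the last two.
\vskip.05in

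{\em Bounded equilibria.} By \eqref{Rb} and \eqref{small},
\[
-Y\le C\big(1+x^2+|Y|^{1/2}+\ln^-x\big).
\]
Since $Y\le V(0)$, this and \eqref{Vb} give $|S|\le C(1+x^2+\ln^-x)$.

Fix $T$, and let $\QQ$ be equivalent to $\PP$ and agree on $\FF_T$ with the law of the cooperative profile $u^*(x)/n$. On $[0,T]$ this replaces the total load $nu^*(x)/\theta$ by $u^*(x)$. By \eqref{dS}, the $\QQ$-drift of $S$ there is
\[
\rho S+\ln\theta+\frac n\theta-n-(\theta-1)\Big(1-\frac n\theta\Big)=\rho S+\ln\theta-\theta+1\le\rho S .
\]
Apply Lemma \ref{dynlem} and \eqref{low} to the cooperative profile. They show that $\EE^\QQ\sup_{t\le T}|S(t)|<\infty$, so that $S(0)\ge e^{-\rho T}\EE^\QQ S(T)$, and that this lower bound tends to $0$ as $T\to\infty$. Thus equality holds in \eqref{main}, and Theorem \ref{loss} gives $u_i=u^*(x)$.
\vskip.05in

{\em Feedback equilibria.} Since $f(x)/x$ is bounded, the law of $\ln x(\cdot)$ on any bounded time interval is equivalent to that of $\ln x_0$ plus $\sigma$ times a Brownian motion. Hence the $\phi_i$ agree Lebesgue-a.e.\ with a single function $\phi$. By admissibility and the Engelbert--Schmidt zero-one law \cite[Section 3.6]{KS}, $\phi\in L^2_{\rm loc}(0,\infty)$. Consequently $x(\cdot)$ is a regular nonexploding diffusion on $(0,\infty)$ with generator $a\frac{d^2}{dx^2}+(n\phi+f)\frac d{dx}$; see \cite[Section 5.5]{KS}.

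By the Markov property, $Y(t)=w(x(t))$, where $w$ is the $\rho$-resolvent of $g=\ln\phi-cx^2$. The resolvent kernel, with respect to the speed measure, is a constant multiple of $\psi_+(x\wedge z)\psi_-(x\vee z)$, where $\psi_\pm>0$ are the monotone solutions of the homogeneous equation \cite[Chapter 4]{IM}. The resolvent of $|g|$ is finite at $x_0$ by \eqref{fin}, and hence everywhere. It follows that $w\in C^1$, that $w'$ is locally absolutely continuous, and that
\[
\rho w=aw''+(n\phi+f)w'+g\quad\text{a.e.}
\]
Comparing the It\^o--Tanaka formula for $w(x(t))$ with \eqref{foc} gives $w'=-1/\phi$ a.e. The continuous function $p=-w'\ge0$ thus satisfies
\[
ap'=-\rho w-fp-n-cx^2-\ln p\quad\text{a.e.}
\]
If $p$ vanished at some point, then $p'$ would be positive a.e.\ near it, and $p$ would be negative to its left. So $p>0$, and $\tilde w=w+\frac{n-1}\rho$ is a decreasing $C^2$ solution of (OHJB). By Lemma \ref{coop}, $w\le V(0)$.

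The difference $D=V-\tilde w$ is therefore bounded near $0$. By the mean value theorem for the logarithm, it solves
\[
\rho D=aD''+(f+q)D'\quad\text{for some function } q>0.
\]
For small $\gamma>0$ the function $\chi=x^{-\gamma}$ satisfies
\[
a\chi''+(f+q)\chi'\le\big(\tfrac12\sigma^2\gamma(\gamma+1)+b\gamma\big)\chi\le\rho\chi .
\]
For $\eps>0$, the functions $\pm D-\eps\chi$ tend to $-\infty$ at $0$ and have no positive local maximum. So they are at most $|D(z)|$ on $(0,z]$, for every $z$. Letting $\eps\to0$ we see that $|D|$ is nondecreasing.

By Theorem \ref{loss}, $D(x_0)\ge0$, and if $D(x_0)=0$ we are done. If $D(x_0)>0$, then $D$ is nonnegative and nondecreasing. This means $\phi\le u^*$ a.e., so the equilibrium is bounded and the previous case applies.
\end{proof}

We close this section with the small noise limit. Let $V^{(d)}$ be the welfare function of a single community with weight $c$ when $\sigma=0$.

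\begin{thm}\label{limit}
Let $c_1=\dots=c_n=c$. As $\sigma\to0$, the largest equilibrium payoff converges, locally uniformly in the initial state, to $V^{(d)}-\frac{n-1}\rho$. Moreover, let $w$ be locally Lipschitz in $(0,\infty)$ with $w\ge-C(1+x^2)$, and suppose that $w'<0$ and \eqref{det} hold a.e. Then
\[
w\ge V^{(d)}-\frac{n-1}\rho\quad\text{in }(0,\infty).
\]
\end{thm}

\begin{proof}
The first claim follows from Theorem \ref{sym}, because $V\to V^{(d)}$ locally uniformly as $\sigma\to0$. For this convergence see \cite[Theorem 4.1]{KLS}, \cite[Corollary 2.2]{KL1} and \cite[Theorems 1 and 2]{KL2}.

For the second claim, put $\tilde w=w+\frac{n-1}\rho$. Outside a null set $\mathcal N$, $\tilde w$ is differentiable and
\[
\rho\tilde w\ge(f+v)\tilde w'+\ln v-cx^2\quad\text{for all }v>0.
\]
Taking $v=-f$ and using continuity, we get $\rho\tilde w\ge\ln(-f)-cx^2$ everywhere in $\{f<0\}$.

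Let $v(\cdot)$ be a deterministic control with finite payoff, and let $\dot x=f(x)+v$, $x(0)=x_0$. For a.e.\ $t$ with $x(t)\in\mathcal N$ we have $\dot x(t)=0$, hence $v(t)=-f(x(t))$ and $\frac d{dt}\tilde w(x(t))=0$. The two inequalities above therefore give
\[
\frac d{dt}\big(e^{-\rho t}\tilde w(x(t))\big)\le-e^{-\rho t}\big(\ln v(t)-cx^2(t)\big)\quad\text{for a.e. }t.
\]
Integrate over $[0,T]$ and let $T\to\infty$ along a sequence on which $e^{-\rho T}x^2(T)\to0$. This shows that the payoff of $v$ is at most $\tilde w(x_0)$. Take the supremum over $v$.
\end{proof}

In particular, a payoff of the deterministic game that lies within less than $\ell_n$ of the cooperative payoff is not a limit of equilibrium payoffs of the game with noise.

\section{A feedback equilibrium for unequal weights}

To prove Theorem \ref{exist} we solve in $(0,\infty)$ the system
\begin{equation}\label{sys}
\rho w_i=aw_i''+(f+U)w_i'+\ln\phi_i-c_ix^2,\qquad U=\sum_{j=1}^n\phi_j,
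\end{equation}
with $\phi_i=-1/w_i'$. The main point is to keep the $w_i'$ away from zero. In this section $V_i=V_{c_i}$, $c_*=\min_ic_i$, and $\eps\in(0,1]$ is such that $-V_i'\ge\eps$ for all $i$.
\vskip.1in

\noindent
{\bf An approximate problem.} For $M\ge2/\eps$ let $H_M(p)=\max_{0<v\le M}(\ln v-pv)$. This function is Lipschitz on $\mathbb R$, and the maximizer is $\pi_M(p)=1/\max\{p,1/M\}$. Fix $k\ge2$ and $I_k=[1/k,k]$. Given $\phi\in C(I_k;[0,M]^n)$, consider for each $i$ the scalar problem
\[
\rho w_i=aw_i''+\Big(f+\sum_{j\ne i}\phi_j\Big)w_i'+H_M(-w_i')-c_ix^2\ \text{ in }I_k,\qquad w_i'=V_i'\ \text{ on }\partial I_k .
\]
For large $C$, independent of $\phi$, the functions $V_i\pm C$ are a supersolution and a subsolution. The equation is uniformly elliptic and Lipschitz in $w_i'$. It therefore has a $C^2$ solution, which is unique by the maximum principle and bounded in $C^2(I_k)$ uniformly in $\phi$.
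\vskip.05in

The map $\phi\mapsto(\pi_M(-w_i'))_i$ is thus continuous and compact. By Schauder's theorem it has a fixed point. This gives a solution of \eqref{sys} in $I_k$ with $\phi_i=\pi_M(-w_i')$.
\vskip.05in

At a maximum point of $w_i-V_i$, whether interior or not, $w_i'=V_i'<0$ and $w_i''\le V_i''$. Comparing \eqref{sys} with (OHJB) at that point gives
\begin{equation}\label{wup}
w_i\le V_i\quad\text{in }I_k.
\end{equation}

\begin{lemma}\label{grad}
There is $M$, independent of $k$, for which these solutions satisfy $-w_i'\ge1/M$ in $I_k$ for all $i$.
\end{lemma}

\begin{proof}
Put $p_i=-w_i'$, $m=\min_ip_i$ and $F_i=-\rho w_i-c_ix^2$. Then $m\ge\eps$ on $\partial I_k$, and
\begin{equation}\label{peq}
ap_i'=F_i-(f+U)p_i+\ln\pi_M(p_i),\qquad F_i'=\rho p_i-2c_ix .
\end{equation}
Call $i$ {\em active} at $x$ if $p_i(x)=m(x)$. If $i$ is active and $m\ge1/M$, then $\ln\pi_M(p_i)=-\ln m$ and $0<Um\le n$. If both $i$ and $j$ are active at $x$, then
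\begin{equation}\label{cross}
a(p_i'-p_j')=F_i-F_j\quad\text{at }x.
\end{equation}

{\em Large states.} We claim that there is $\bar x$, independent of $k$ and $M$, such that $m>\eps/2$ in $I_k\cap[\bar x,\infty)$. Let $(\alpha,\beta)$ be a component of $\{m<\eps\}$ with $\beta\ge\bar x$. For $x\in(\alpha,\beta)$ choose an active index $i(x)$, and put $\Psi(x)=F_{i(x)}(x)$. We first show that
\begin{equation}\label{mono}
\tilde\Psi(x)=\Psi(x)-\rho x+c_*x^2\quad\text{is nonincreasing in }(\alpha,\beta).
\end{equation}

Fix $x$ and let $j=i(x)$. If $z$ is close enough to $x$, then $i=i(z)$ is active at $x$, and $p_i(z)\le p_j(z)$ forces $(z-x)(p_i'(x)-p_j'(x))\le0$. By \eqref{cross}, $(z-x)(F_i(x)-F_j(x))\le0$. Also $F_i-\rho x+c_*x^2$ is nonincreasing near $x$, by \eqref{peq} and because $p_i<1$ there. Hence $(z-x)(\tilde\Psi(z)-\tilde\Psi(x))\le0$ for all $z$ near $x$. Since $x$ is arbitrary, \eqref{mono} follows.

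An index $i$ that equals $i(x)$ along a sequence $x\downarrow\alpha$ satisfies $p_i(\alpha)=\eps$ and $p_i'(\alpha)\le0$. At $\beta$ the same holds with $p_i'(\beta)\ge0$. So \eqref{peq} gives
\[
\Psi(\alpha+)\le\eps f(\alpha)+n+\ln\eps,\qquad\Psi(\beta-)\ge\eps f(\beta)+\ln\eps .
\]
Since $f(\alpha)-f(\beta)\le b(\beta-\alpha)$, these inequalities and \eqref{mono} imply
\[
(\beta-\alpha)(c_*\beta-\rho-b)\le n .
\]
If $\bar x$ is large, it follows that $\beta-\alpha\le1$ and $2c_*\alpha\ge\rho$. Then $\Psi$ itself is nonincreasing. At a.e.\ point of $(\alpha,\beta)$ where $m\ge\eps/2$, we deduce that
\[
am'=\Psi-(f+U)m-\ln m\ge\Psi(\beta-)-r_\infty-n-\ln\eps\ge-b\beta-r_\infty-n .
\]
As $a\ge\frac12\sigma^2(\beta-1)^2$, this gives $m'\ge-\eps/4$ at these points, if $\bar x$ is large. The Lipschitz function $m$ equals $\eps$ at $\alpha$, so it cannot reach $\eps/2$ in $(\alpha,\beta)$. This proves the claim.

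{\em Bounded states.} Suppose that $m$ reaches the value $1/M$ in $I_k\cap(0,\bar x]$. At the first such point an active index $i$ has $p_i'\le0$. By \eqref{peq} and \eqref{wup},
\[
\ln M\le\rho V_i(0)+c_i\bar x^2+r_\infty+n.
\]
This is impossible if $M$ is large enough, independently of $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
Fix $M$ as in Lemma \ref{grad}, so that $\phi_i=-1/w_i'\le M$. The constants below do not depend on $k$.

We first bound $w_i$ from below. By the boundary conditions, $V_i-w_i-(x-1)^2$ attains its maximum over $I_k$ at an interior point. There $w_i'=V_i'-2(x-1)$ and $w_i''\ge V_i''-2$. Put $v=-1/V_i'$. Since $\phi_i$ maximizes $s\mapsto\ln s+sw_i'$ over $s>0$, at that point
\[
\rho w_i\ge aw_i''+(f+U-\phi_i+v)w_i'+\ln v-c_ix^2\ge\rho V_i+(2b-\sigma^2)x^2-C(1+x),
\]
where we used (OHJB), \eqref{Vb} and $U\le nM$. Hence
\[
\rho\big(V_i-w_i-(x-1)^2\big)\le-x^2/A+C(1+x)\le C
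\]
at the maximum point. With \eqref{wup} this yields
\begin{equation}\label{wb}
|w_i|\le C(1+x^2).
\end{equation}

On a fixed compact interval, \eqref{wb} and the mean value theorem bound $p_i=-w_i'$ at some point, and \eqref{peq} gives $|p_i'|\le C(1+p_i)$. By Gronwall's inequality the $w_i$ are bounded in $C^2$ on that interval. Along a subsequence $k\to\infty$ they converge locally in $C^1$, and by the equation also in $C^2$. The limit solves \eqref{sys} in $(0,\infty)$, satisfies \eqref{wb}, and has $0<\phi_i=-1/w_i'\le M$.

Fix $x_0$. The profile $u_i=\phi_i(x)$ is bounded, hence admissible, and by It\^o's formula $y_i=w_i(x)$ satisfies \eqref{dy}. By \eqref{wb} and Lemma \ref{dynlem}, \eqref{tv} holds under every admissible profile with $\EE\int_0^\infty e^{-\rho t}x^2dt<\infty$. By \eqref{Rb} this includes $u$ itself.

Finally, under $\PP^u$ the process $e^{-\rho t}y_i(t)+\int_0^te^{-\rho s}(\ln u_i-c_ix^2)ds$ is a local martingale. Localization, \eqref{tv} and monotone convergence give
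\[
\EE\int_0^\infty e^{-\rho t}\ln^-u_i\,dt\le\frac{\ln M}\rho-w_i(x_0)<\infty.
\]
So the payoffs are finite, and Lemma \ref{verif} completes the proof.
\end{proof}

\appendix
\section{}

\begin{lemma}
For each $c>0$ there is a constant $C$ such that $-V_c'(x)\le C(1+x)$ for all $x\ge0$.
\end{lemma}

\begin{proof}
The function $p=-V_c'$ is continuous on $[0,\infty)$. It is therefore enough to consider $x\ge x_1$, where $x_1\ge1$ is such that $f\le-1$ on $[x_1,\infty)$. There (OHJB) gives
\[
ap'=-\rho V_c-cx^2+(-fp-\ln p-1)\ge-\rho V_c(0)-cx^2,
\]
so that $p'\ge-C$. Integrating over $[x,2x]$ and using the bounds on $V_c$ in \eqref{Vb}, we find
\[
x\big(p(x)-Cx\big)\le\int_x^{2x}p(z)\,dz=V_c(x)-V_c(2x)\le Cx^2,
\]
which proves the claim.
\end{proof}

\end{document}
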